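# SPARE CODEWORDS, LATE FAILURES: TEST LENGTHS FOR FINITE-CODEBOOK DYADIC SCANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dyadic scan computes prefix products by applying one merge rule at every scale. With one codeword per monoid element, correctness on inputs of length at most two implies correctness at all lengths. We determine how much of this guarantee survives when the codebook may be larger. For every fixed nontrivial finite monoid, including parity, the exhaustive test length that is necessary and sufficient for $q$ codewords is $2^{2^{q\pm O(\log q)}}$. The lower bound holds even if all intermediate window labels are checked. For accuracy on uniformly random inputs, no computable test length suffices. Given the full transition table, it is undecidable whether a scan makes no error on an infinite random stream with probability at least $0.99$, or almost surely errs at all but finitely many positions, even under the promise that one of the two holds. We also show that the possible limiting token accuracies are exactly the limit-computable reals in $[0,1]$. Our examples are deterministic and are constructed rather than trained.

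## 1 INTRODUCTION

Suppose a recurrent model with $q$ states computes the running parity of every string of length at most $q+1$. Then it does so on all strings: in a longer shortest counterexample, two proper prefixes would share a state, and the segment between them could be removed. For a sequential model, a finite state set turns a short test into a proof.

The Dyadic Scan Transformer (DST) of Anonymous (2026) replaces sequential recurrence by $\lceil\log_2 n\rceil$ iterations of one merge block. Projection onto a finite codebook makes its states finite as well. The authors certify arbitrary-length correctness when codewords correspond one-to-one with monoid elements. For unprojected inference, they report error-free tests on random inputs and leave certification open. We ask whether the one-to-one correspondence can be dropped: does a finite codebook suffice for tests of moderate length to transfer?

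**The intuition: the ensemble of windows has its own memory.** One window occupies one of $q$ states. Iteration $t$, however, acts on all possible windows of width $2^t$. The set of their states can hold almost $q$ bits, and the distribution of their states can hold unboundedly many. A merge combines two independent windows, so it acts quadratically on both objects. We use this action to run a computation across scales. The scan solves its task while that computation runs and fails when it ends.

**Contributions and scope.** First, we determine the exhaustive test length, with matching leading terms in its second exponent (§3). Second, we show that accuracy on uniform inputs has no computable test length, and we characterize its possible limits (§4). Both results hold for every fixed finite monoid with at least two elements. They are worst-case statements over transition tables. The existing DST certificate is unaffected.

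## 2 FINITE CODEBOOKS AND THE SCAN MODEL

**Task.** Fix a finite monoid $(M,\circ,1_M)$ with $|M|\ge2$. For inputs $x_i\in M$, the target at position $i$ is $y_i=x_1\circ\cdots\circ x_i$. The window label $w_i^t$ is the ordered product of $x_j$ over $\max(1,i-2^t+1)\le j\le i$.

**Model.** A *$q$-state scan* has a set $Q$ of at most $q$ states, an embedding $\iota:M\to Q$, a merge table $*:Q\times Q\to Q$, a keep map $\kappa:Q\to Q$, and a decoder $\delta:Q\to M$. It computes

$$h_i^0=\iota(x_i),\qquad h_i^{t+1}=\begin{cases}h_{i-2^t}^t*h_i^t,&i>2^t,\\ \kappa(h_i^t),&i\le2^t.\end{cases}\tag{1}$$

At length $n$ its outputs are $\hat y_i=\delta(h_i^{\lceil\log_2n\rceil})$. For $i\ge2^t$, we call $h_i^t$ a *full-window state* of level $t$. It is the value of a perfect binary tree on the last $2^t$ inputs.

All our examples have $\kappa=\mathrm{id}$. Then $\hat y_i$ does not depend on $n$, extra iterations change nothing, and the outputs are defined on an infinite stream.

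**Relation to DST.** A projected DST with a fixed sentinel is a scan whose states are its codewords and input embeddings. Conversely, every scan with $\kappa=\mathrm{id}$ is a sufficiently wide DST in exact arithmetic. Indeed, Appendix B.2 of Anonymous (2026) builds the block by interpolating a table on one-hot codes, and that step does not use associativity.

**Metrics.** Random inputs are independent and uniform on $M$. At length $n$, token accuracy is $\frac1n\sum_{i\le n}\Pr[\hat y_i=y_i]$. Exact-sequence accuracy is the probability that all $n$ outputs are correct.

## 3 WHAT EXHAUSTIVE TESTS CAN GUARANTEE

Let $N_M(q)$ be the least $N$ such that every $q$-state scan that is correct on all inputs of length at most $N$ is correct at all lengths.

With no spare codewords, $N_M(|M|)=2$. Length one forces $\iota$ to be a bijection with inverse $\delta$. Length two then forces $\kappa=\mathrm{id}$ and makes $*$ the monoid operation. This is the transition criterion in Theorem 2 of Anonymous (2026). Larger codebooks behave very differently.

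**Theorem 1 (Exhaustive test length).** *There is a constant $C$ such that, for each $M$ and all sufficiently large $q$,*

$$\frac{2^q}{q^C}\le\log_2N_M(q)\le q\,2^q.$$

*The lower bound is witnessed by a scan with $\kappa=\mathrm{id}$ and an integer $T\ge2^q/q^C$ with the following properties.*

1. *On every input of length at most $2^T$, we have $\delta(h_i^t)=w_i^t$ for all $i$ and $t$.*
2. *The scan errs on an input of length $2^{T+1}$.*
3. *On a random infinite stream, its output is almost surely eventually equal to one fixed element of $M$.*

Appendix A gives the proof. Part 1 shows that intermediate supervision and extra iterations do not expose the failure. If $M$ is a group, part 3 implies that token accuracy tends to the chance level $1/|M|$.

**Why almost $q$ bits?** The set $S_t$ of full-window states obeys $S_{t+1}=S_t*S_t$. This update is monotone: it can react to the presence of a state, but not to its absence. Storing each bit together with its complement would lose half of the exponent. We instead store one bit per codeword, record the number of ones separately, and recover each complement by a slow threshold computation.

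## 4 ACCURACY ON RANDOM INPUTS

Theorem 1 makes exact correctness decidable. One might expect a weaker guarantee, such as staying above chance on random inputs, to be easier to obtain. It is undecidable.

**Theorem 2 (Halting determines accuracy).** *Fix $M$ and a rational $\varepsilon\in(0,1)$. From a Turing machine, one can compute a finite scan with $\kappa=\mathrm{id}$ and the following behavior on a random stream. Let $\tau\le\infty$ be the machine's running time on blank input.*

1. *With probability at least $1-\varepsilon$, all outputs at positions $i\le2^\tau$ are correct. At these positions, each individual window label is also decoded correctly with probability at least $1-\varepsilon$.*
2. *If $\tau<\infty$, then almost surely only finitely many outputs are correct.*

When $\tau=\infty$, part 1 covers the entire stream. No algorithm can therefore separate the two behaviors, even with the table in hand.

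**Corollary 1 (No computable test length).** *Fix $M$, $\varepsilon$, and a computable function $F$. For all sufficiently large $q$, some $q$-state scan has exact-sequence accuracy at least $1-\varepsilon$ at every length up to $F(q)$, while its token accuracy tends to zero.*

The same construction identifies every possible limit. A real number is *limit-computable* if it is the limit of a computable sequence of rationals, with no requirement on the rate of convergence.

**Theorem 3 (Limiting accuracies).** *Fix $M$. A number $\alpha\in[0,1]$ is the limit of the token accuracy of some finite scan if and only if $\alpha$ is limit-computable.*

Appendix B proves these results. A sequential finite-state model, paired with the running product, is a finite Markov chain with rational transition probabilities. Its limiting token accuracy is therefore rational. A finite dyadic scan for parity can have a limiting accuracy whose digits encode the halting problem.

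**Why a clock?** We store a counter as a ratio of two probabilities. These probabilities may become arbitrarily small, so a zero test may need arbitrarily many iterations. A rock–paper–scissors tournament supplies the time. The three strategies dominate its distribution in turn, for increasingly long periods. We use these periods to pass a configuration around three registers, with errors that are summable relative to the stored values.

## 5 RELATED WORK

**Learned scans.** RegularGPT (Chi et al., 2023), log-depth recurrent units (Pert et al., 2026), and DST share a merge rule across scales. Pert et al. encourage approximate associativity and ask for bounds on training length. An exactly associative table with $\kappa=\mathrm{id}$ is a sequential model, so length $q+1$ suffices for it. Theorem 1 measures the cost of omitting that constraint.

**Length-generalization bounds.** Chen et al. (2025) formulate non-asymptotic length generalization. Yang et al. (2026) prove that no computable bound exists for C-RASP, which has unbounded counters, and obtain exponential bounds for fixed-precision transformers. In our setting every quantity computed by the model lies in a fixed finite set, and exact correctness is decidable. Uncomputability enters through the accuracy metric.

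**Tree automata and monotone networks.** Full-window evaluation is essentially a binary systolic tree automaton (Culik et al., 1984). Emptiness problems of this kind are PSPACE-complete (Monti & Roncato, 1995), so very long counterexamples are expected. The contribution of Theorem 1 is the rate. Its closest precursor is Enciso & Just (2007), who use a circular tape and a small controller to obtain orbits of length $c^k$, for any $c<2$, in $k$-node monotone networks of indegree and outdegree two. We adopt that layout and reach running time $2^k/\mathrm{poly}(k)$ for multiplication tables. Recording the weight of a word is Berger's (1961) idea. Recovering complements by thresholds is due to Berkowitz (1982).

**Polynomial dynamics.** Arora et al. (1994) show that bounded-time simulation of quadratic dynamical systems is PSPACE-complete. Positivity for general polynomial maps was recently shown undecidable (arXiv:2612.22225). Theorem 2 requires more: the map must come from a deterministic table acting on probabilities, and the two outcomes must approach zero and one summably fast. Our clock is the Stein–Ulam map, whose non-ergodicity was proved by Zakharevich (1978). Transferring registers in three phases comes from molecular computation (Jiang et al., 2011), and clocked simulation by polynomial differential equations appears in Graça et al. (2008). We prove the discrete estimates that we need.

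## 6 LIMITATIONS AND CONCLUSION

We do not show that training produces these tables, or that any published checkpoint fails. The constant $C$ is not optimized, and the bounds on $\log_2N_M(q)$ differ by a polynomial factor. The codebooks in Theorems 2 and 3 are large. Size is measured in codewords rather than network parameters.

Sound sufficient conditions, such as the DST transition check, remain useful. Our results show that their algebraic hypotheses cannot be replaced by finiteness together with testing at feasible lengths. With finiteness alone, exhaustive tests need doubly exponential length, and accuracy tests have no computable sufficient length.

## A PROOFS FOR EXHAUSTIVE TESTS

### A.1 UPPER BOUND (THEOREM 1)

Multiply elements of $Q\times M$ coordinatewise, and let $\kappa$ act on the first coordinate. Let $R_t$ contain the pairs $(h_i^t,y_i)$ over all inputs and all $i\le2^t$. Let $S_t\subseteq R_t$ contain those with $i=2^t$. The operands of a merge depend on disjoint inputs, so

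$$S_{t+1}=S_tS_t,\qquad R_{t+1}=\kappa(R_t)\cup R_tS_t.$$

Put $\Gamma=\{(h,\delta(h)):h\in Q\}$. The scan is correct at all lengths exactly when every $R_t$ lies in $\Gamma$.

Otherwise, let $T$ be least with $R_T\not\subseteq\Gamma$. There is then an error at length $2^T$. Trace an element $r_T\in R_T\setminus\Gamma$ back to elements $r_t\in R_t$ with $r_{t+1}\in\{\kappa(r_t)\}\cup r_tS_t$. For $t<T$, the pair $(r_t,S_t)$ has at most $q2^q$ possible values.

Suppose it repeats at times $s<t<T$. By induction on $k$, we have $S_{s+k}=S_{t+k}$ and $r_{t+k}\in R_{s+k}$. Thus $r_T\in R_{T-(t-s)}$, contradicting minimality. Hence $T\le q2^q$. □

### A.2 A SLOW WIRE NETWORK

A *wire network* is a finite set of wires with a partial binary operation $*$. For a set $E$ of wires, $E*E$ is the set of defined products of its elements.

**Lemma 1 (Slow network).** *There is a constant $C_0$ such that, for all large $k$, some network with at most $k$ wires has wires $u,v,f$ with the following property. If $E_1=\{u,v\}$ and $E_{t+1}=E_t*E_t$, then $f$ first appears at a finite time $T\ge2^k/k^{C_0}$.*

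*Proof.* We describe a machine, encode it by wires, and then give its program.

**The machine.** A deterministic Turing machine with fixed finite control has $s$ tape cells and a separate store. The store has three cyclic rings of $L_1,L_2,L_3$ bits, each with a designated front cell. It also has a constant number of one-bit registers, including `one`, `yes`, `no`, `left`, `right`, and `and`. Initially `one` holds 1 and the rest of the store holds 0.

An *ordinary* control state performs a tape step and at most one store operation. The operation depends only on the control state. It either rotates a ring by one place in either direction, or performs $a\leftarrow0$, $a\leftarrow b$, or $a\leftarrow a\vee b$. Here $a,b$ are distinct registers or front cells, and $a$ is neither `one` nor `and`.

A *branching* state changes the control to $p_1$ if `yes` holds 1, and to $p_0$ if `no` holds 1. It is used only when exactly one of them does. During every step, `and` is overwritten by the conjunction of `left` and `right`.

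In each step, every stored bit is sent to at most two destinations, counting its own cell if it is retained. Every cell other than `and` receives the OR of the bits sent to it.

**Encoding by wires.** Take a head wire $(j,p)$ for each tape position and control state, a tape wire $[j,a]$ for each position and symbol, and one wire per store cell. A configuration is represented by its head wire, its $s$ tape wires, and the store cells holding 1. For each nonhalting head wire $\pi=(j,p)$, define these products.

- $\pi*[j',a]=[j',a]$ for $j'\ne j$.
- $\pi*[j,a]=[j,a']$, where $a'$ is the symbol left in the cell after the step.
- If $p$ is ordinary, $[j,a]*\pi$ is the next head wire.
- For a store cell $y$, the products $\pi*y$ and $y*\pi$ are its first and second destinations, when these exist.
- If $p$ is branching, no second destinations exist. Set $\mathtt{yes}*\pi=(j,p_1)$ and $\mathtt{no}*\pi=(j,p_0)$.

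Also set $\mathtt{left}*\mathtt{right}=\mathtt{and}$. No ordered pair is assigned twice. If $E$ represents a nonhalting configuration of the run, then $E*E$ represents its successor. The machine will halt on cell 1, and $f$ is the corresponding head wire.

The initial configuration has $s+2$ wires. To generate it, add disjoint layers of fresh wires of sizes $2,4,\dots,2^r$, where $2^r<s+2\le2^{r+1}$. The first layer is $\{u,v\}$. Map the ordered pairs of each layer onto the next layer, and those of the last layer onto the initial configuration. The whole network has $L_1+L_2+L_3+O(s)$ wires.

**Reading a ring.** Suppose a ring holds $b_1,\dots,b_L$ and the machine knows their sum $w$. Then $b_i=0$ exactly when at least $w$ of the other bits are 1. For an interval $I$, let $\mathrm{Th}(I,a)$ indicate that at least $a$ of the bits indexed by $I\setminus\{i\}$ are 1. Splitting $I$ into halves gives

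$$\mathrm{Th}(I,a)=\bigvee_{a'=0}^{a}\big(\mathrm{Th}(I_{\rm left},a')\wedge\mathrm{Th}(I_{\rm right},a-a')\big).$$

For a singleton $I=\{j\}$, the value is $0$, $1$, or $b_j$, and the indices determine which case applies.

Evaluate $\mathrm{Th}([1,L],w)$ depth first. There are $O(\log L)$ active frames. Each has $O(\log L)$ index bits and $O(1)$ data bits. Data bits are only copied, ANDed, and ORed, and they do not affect the control flow. We keep them on ring 3, used as a stack. Registers are needed only during a single stack operation.

With $O(\log^2L)$ bits of readable working memory, the machine can therefore place $b_i$ in `yes`, place $\neg b_i$ in `no`, and branch. It can also overwrite $b_i$ with 0 or 1 and update $w$. The ring thus serves as ordinary read–write memory.

**Two levels of memory.** Let $L_2=C_1\lceil\log_2k\rceil^2$, with $C_1$ large enough that ring 2 can hold the working memory for any ring of length at most $k$. Use it to access ring 1.

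Access to ring 2 needs only $O((\log\log k)^2)$ working bits. Keep these on the tape, along with the ring lengths, weights, rotation offsets, and a constant number of indices. An access to ring 2 works above the current top of the stack and restores the stack afterward. Hence $s,L_3=O(\log k)$ suffice. For a suitable constant $C_2$, the choice $L_1=k-L_2-C_2\lceil\log_2k\rceil$ gives at most $k$ wires.

The program counts through all $2^{L_1}$ values of ring 1. At each value, while no access to ring 1 is in progress, it clears ring 2 and counts through all $2^{L_2}$ values of that ring. It halts after at least $2^{L_1+L_2}=2^{k-O(\log k)}$ steps. □

### A.3 LOWER BOUND (THEOREM 1)

There are an idempotent $e\in M$ and two distinct ordered pairs with product $e$. If $M$ has an idempotent $e\ne1_M$, use $(1_M,e)$ and $(e,1_M)$. Otherwise take any $g\ne1_M$. Some power $g^r$ is idempotent and hence equals $1_M$. Use $e=1_M$ and the pairs $(1_M,1_M)$ and $(g,g^{r-1})$.

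Apply Lemma 1 with $k=q-2|M|-1$. The states are the wires, the elements of $M$, a fresh input copy $\iota(m)$ of each element, and a state $\bot$. Wires decode to $e$. Both $m$ and $\iota(m)$ decode to $m$. The state $\bot$ decodes to an element other than $e$. Let $\kappa=\mathrm{id}$ and define the table as follows.

- The two chosen pairs of input copies have products $u$ and $v$.
- Products defined in the wire network are retained.
- $f*f=\bot$, and every product involving $\bot$ is $\bot$.
- Every remaining product $a*b$ is the element $\delta(a)\circ\delta(b)$ of $M$.

Since $e$ is idempotent, $\delta(a*b)=\delta(a)\circ\delta(b)$ whenever $a*b\ne\bot$. For $1\le t\le T$, the wires that occur as full-window states of level $t$ are exactly $E_t$.

The right operand of every merge in (1) is a full-window state. During the first $T$ iterations it is never $f$, so $\bot$ is not created. On inputs of length at most $2^T$, later iterations only keep states. This proves part 1.

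Some word of length $2^T$ evaluates to $f$, and its true product is $e$. Two copies of it evaluate to $\bot$ and still have true product $e$. This proves part 2, and hence $N_M(q)>2^T$.

A random window of length $2^{T+1}$ evaluates to $\bot$ with some probability $p>0$. If $2^t<i\le2^{t+1}$ and $t\ge T+1$, the tree for $h_i^t$ contains $2^{t-T-1}$ disjoint such windows. Thus

$$\Pr[\hat y_i\ne\delta(\bot)]\le(1-p)^{2^{t-T-1}}.$$

These bounds are summable over $i$. The Borel–Cantelli lemma gives part 3. □

## B PROOFS FOR RANDOM INPUTS

Throughout, $\theta=1/|M|\le1/2$.

### B.1 FROM SAMPLING RULES TO SCANS

A *sampling system* has finitely many variables with finite ranges. Each variable has an update rule, which is a function of a fixed finite list of samples of variables, with repetitions allowed. Its law at round $t+1$ is the law of this function when all samples are drawn independently from the round-$t$ laws. Each initial law is that of a function of finitely many uniform elements of $M$. For a bit variable $A$, we write $A(t)$ for its probability of being 1. A prime denotes the next round.

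**Lemma 2 (Compilation).** *Suppose each update rule uses at most $2^D$ samples and each initial law uses at most $2^{D_0}$ inputs, where $D,D_0\ge1$. For a bit variable $A$, one can construct a scan with $\kappa=\mathrm{id}$ and $\delta(\iota(x))=x$ such that, for $i>2^\ell$,*

$$\Pr[\delta(h_i^{\ell+1})\ne w_i^{\ell+1}]=\begin{cases}0,&\ell<D_0,\\ A(\lfloor(\ell-D_0)/D\rfloor),&\ell\ge D_0.\end{cases}\tag{2}$$

*For $2^\ell<i\le2^{\ell+1}$, this is also $\Pr[\hat y_i\ne y_i]$.*

*Proof.* Let $\Omega$ be the product of the ranges. A *payload* is either a list of $2^r$ inputs with $r<D_0$, or a list of $2^r$ elements of $\Omega$ with $r<D$.

The operation $\diamond$ concatenates payloads of equal type and length. When an input list reaches length $2^{D_0}$, the initial functions reduce it to one element of $\Omega$. When an $\Omega$-list reaches length $2^D$, the update rules reduce it to one element. Each rule reads its samples from distinct list entries. On mismatched payloads, $\diamond$ returns its right argument.

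Distinct entries in a full-window payload depend on disjoint inputs. By induction, the payload at level $D_0+tD+r$, for $0\le r<D$, consists of $2^r$ independent elements of $\Omega$, each with the round-$t$ laws as marginals. Correlations within an entry do not matter, because a rule reads at most one coordinate of it.

States are triples $(m,\omega,b)$ of a monoid element, a payload, and a bit. Set $\iota(x)=(x,(x),0)$ and

$$(m,\omega,b)*(m',\omega',b')=(m\circ m',\ \omega\diamond\omega',\ \mathrm{flag}(\omega')).$$

The flag is 0 on an input list and is the $A$-coordinate of the last entry of an $\Omega$-list. Decode to $m$ if the bit is 0, and to a different element otherwise.

The first coordinate is always the true window product. The right operand at iteration $\ell+1$ is a full-window state of level $\ell$. This gives (2). □

### B.2 A CLOCK THAT SLOWS DOWN

The clock takes values in $\mathbb Z_3$. Its rule draws two samples and returns the winner, where $i$ beats $i-1$ and a tie returns the common value. Its law satisfies

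$$p_i'=p_i(p_i+2p_{i-1}).\tag{3}$$

Put $G=4|M|^2$. For an integer $K\ge12G^2$, set $\lambda_j=KG^j$ and $\eta_j=2^{-\lambda_j}$.

**Lemma 3 (Clock).** *From $K$ one can compute an initial law for which there are times $0=t_0<s_0<t_1<s_1<\cdots$ with the following properties. In epoch $j$, write $(a,b,c)=(p_{j-1},p_j,p_{j+1})$.*

1. *$a(t)\le\eta_j$ on $[t_j,t_{j+1}]$, and $\sum_{t=t_j}^{t_{j+1}}a(t)\le2\eta_j$.*
2. *$c(t)\le\eta_j$ on $[t_j,s_j]$.*
3. *$s_j-t_j\ge B_j:=G^{j+1}(t_j+3\lambda_{j+1})$.*

*Proof.* We maintain the hypothesis

$$a(t_j)\le\eta_j,\qquad c(t_j)\le\eta_j2^{-B_j}.\tag{4}$$

Initially take $a=c=\theta^{\lambda_0+B_0}$, the probabilities of two specified words of length $\lambda_0+B_0$. All three coordinates remain positive, and each at most doubles per round. We have

$$a'=a(a+2c),\qquad b'=b(b+2a),\qquad c'=c(2-c-2a).$$

If $a\le\eta_j<0.04$, it follows that

$$c\le\tfrac12\ \Rightarrow\ c'\ge\sqrt2\,c,\qquad b\le\tfrac12\ \Rightarrow\ b'\le b/\sqrt2.\tag{5}$$

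Starting at $t_j$, as long as $c\le\eta_j$ we have $a'\le3\eta_ja\le2^{-\lambda_j/2}a$. By (5), $c$ eventually exceeds $\eta_j$. Let $s_j+1$ be the first time this happens. Put $P=s_j-t_j$ and $t_{j+1}=s_j+3\lambda_{j+1}$. Since $c$ at most doubles, (4) gives $P\ge B_j$. Parts 2 and 3 follow.

The inequality $P\ge B_j$ also gives $t_{j+1}\le2P$, $3\lambda_{j+2}\le P$, and $16G\le P$. Therefore

$$B_{j+1}\le3G^{j+2}P\le\lambda_jP/4,\qquad 4\lambda_{j+1}\le\lambda_jP/4.$$

For $s_j\le t\le t_{j+1}$, we obtain

$$a(t)\le\eta_j2^{-\lambda_jP/2+3\lambda_{j+1}}\le\eta_j\eta_{j+1}2^{-B_{j+1}}.\tag{6}$$

The sum of $a$ over $[t_j,s_j]$ is at most $3\eta_j/2$. The remaining sum is at most $3\lambda_{j+1}\eta_j\eta_{j+1}\le\eta_j/2$. This proves part 1.

By (5), $c$ exceeds $1/2$ at some time no later than $s_j+1+2\lambda_j$. At that time $b<1/2$, and at least $2\lambda_{j+1}$ rounds remain in the epoch. Hence $b(t_{j+1})\le\eta_{j+1}$. The next epoch's $a$ and $c$ are the present $b$ and $a$. This bound and (6) restore (4). □

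### B.3 COMPUTING WITH PROBABILITIES

**Lemma 4 (Simulation).** *Let $\Pi$ be a Turing machine that either never prints or prints an infinite sequence of rationals $\alpha_1,\alpha_2,\ldots\in[0,1]$ converging to $\alpha$. Let $\tau\le\infty$ be the number of steps before it first prints. From $\Pi$ one can compute update rules with a bit variable $H$. Given also a rational $\gamma\in(0,1]$, one can compute initial laws such that $H(t)\le\gamma$ for all $t\le\tau$, and $H(t)\to\alpha$ if $\tau<\infty$.*

*Proof.* **The program.** Consider two numbers $W,Y\in[0,1]$ and three commands:

$$\text{low}:\ W\leftarrow\theta W,\qquad\text{high}:\ W\leftarrow\theta+(1-\theta)W,\qquad\text{publish}:\ Y\leftarrow W.$$

The ranges of low and high cover $[0,1]$, and both have slope at most $1-\theta$. Pulling $\alpha_k$ back $k$ times yields $k$ commands whose composition maps $[0,1]$ onto an interval of length at most $(1-\theta)^k$ containing $\alpha_k$. Replace the printing of $\alpha_k$ by these commands, followed by publish.

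Implement this program by a counter machine, which can increment, decrement, and test counters for zero. Such machines simulate Turing machines (Minsky, 1967), and we use at least one step per simulated step. Represent each noninitial control state by a further counter, equal to 1 when that state is current and 0 otherwise. The run then has the form

$$\nu(0)=0\in\mathbb N^d,\qquad\sigma_r(j)=\mathbf 1[\nu_r(j)=0],\qquad\nu(j+1)=\nu(j)+\Delta(\sigma(j)).$$

Here $\Delta:\{0,1\}^d\to\{-1,0,1\}^d$. The pattern $\sigma(j)$ also determines which command, if any, is issued. Unused patterns receive arbitrary actions.

**Registers.** A register $X$ has bit variables $U_1,V_1,\dots,U_d,V_d,W,Y$. We identify it with its vector of probabilities. For a pattern $\sigma$, the map $\Phi_\sigma$ multiplies $U_r$ by $\theta^2$ if $\Delta_r(\sigma)=-1$, multiplies $V_r$ by $\theta^2$ if $\Delta_r(\sigma)=1$, and applies the command to $(W,Y)$. Other coordinates are unchanged. This map is 1-Lipschitz in the maximum norm.

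Starting from $U_r=V_r=1$, an exact run of $j$ steps would give values satisfying

$$U_r^*(j),\,V_r^*(j)\ge\theta^{2j},\qquad V_r^*(j)/U_r^*(j)=\theta^{2\nu_r(j)}.\tag{7}$$

**Update rules.** Use the clock, a bit of constant bias $\theta$, three registers $X^i$, comparator bits $Z_r^i$, and the bit $H$. Superscripts are read modulo 3. The updates are

$$(Z_r^i)'=Z_r^i+Z_r^i(1-Z_r^i)\,g_r^i,\qquad g_r^i=\theta V_r^i-\theta^2U_r^i,\tag{8}$$

$$(X^i)'=(1-p_i)X^i+p_i\,\mathbb E_{\sigma\sim Z^{i-1}}\Phi_\sigma(X^{i-1}),\tag{9}$$

$$H'=\sum_{i\in\mathbb Z_3}p_iY^{i-1}.\tag{10}$$

In (9), the bits $\sigma_r$ are independent with biases $Z_r^{i-1}$.

All three are sampling rules. The constant bit copies itself and starts as the indicator that one input equals $1_M$. For (8), draw two comparator samples $z_1,z_2$ and bits $v,u$ of biases $\theta V_r^i$ and $\theta^2U_r^i$, formed by conjunction. Return $z_2\wedge v$ if $z_1=0$, and $z_2\vee\neg u$ otherwise. For (9), sample the clock and the comparators. Each coordinate of $\Phi_\sigma$ can then be sampled from one register bit and at most two $\theta$-bits. For (10), sample the clock and read the selected bit.

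Initialize all $U_r^i,V_r^i$ to 1, all $W^i,Y^i$ and $H$ to 0, and all comparators to $\theta$. Put $\xi_j=(d+4)\eta_j$. Choose $K\ge12G^2$ so that

$$\sum_{j\ge0}\xi_j\theta^{-2j-2}\le\gamma/6.\tag{11}$$

Such a $K$ is computable because $\eta_j\le2^{-K(j+1)}$. Initialize the clock by Lemma 3. Only this initial law depends on $\gamma$.

**Comparators.** Dropping indices, (8) gives

$$\frac{Z'}{1-Z'}=\frac Z{1-Z}\cdot\frac{1+(1-Z)g}{1-Zg}.$$

We always have $|g|\le1/2$. For $g\ge0$, the last factor lies in $[1+g,2]$. For $g<0$, its reciprocal lies in $[1+|g|,2]$. Thus the base-two log-odds move in the direction of $g$ by at least $|g|$ and at most 1 per round. In particular, their absolute value at time $t_j$ is at most $t_j+\lambda_j$.

**One machine step per epoch.** Write $X[j]=X^{j-1}(t_j)$. We prove by induction that

$$\big\|X^j(t)-\Phi_{\sigma(j)}(X[j])\big\|_\infty\le\xi_j\qquad(s_j<t\le t_{j+1}).\tag{12}$$

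At $t=t_{j+1}$, this is a bound on $X[j+1]$.

Assume (12) for earlier epochs. Multiplication by $\theta^2$ preserves relative error. By (7), each $U_r$ and $V_r$ in $X[j]$ therefore differs from its ideal value by relative error at most $\sum_{k<j}\xi_k\theta^{-2k-2}$. During epoch $j$, the source register $X^{j-1}$ moves by at most $2\eta_j$ in each coordinate, by (9) and Lemma 3(1). By (11), its relative errors stay at most $1/6$ throughout the epoch.

If $\nu_r(j)=0$, then

$$g_r^{j-1}\ge\theta U_r^*(j)\left(\tfrac56-\tfrac76\theta\right)\ge\theta U_r^*(j)/4.$$

If $\nu_r(j)>0$, then $V_r^*(j)\le\theta^2U_r^*(j)$, so

$$-g_r^{j-1}\ge\theta^2U_r^*(j)\left(\tfrac56-\tfrac76\theta\right)\ge\theta^2U_r^*(j)/4.$$

In both cases, the log-odds move toward the correct answer by at least $\theta^{2j+2}/4\ge G^{-j-1}$ per round. By Lemma 3(3), they have moved by at least $t_j+2\lambda_j$ at time $s_j$. Hence

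$$|Z_r^{j-1}(t)-\sigma_r(j)|\le\eta_j\qquad(s_j\le t\le t_{j+1}).$$

On this interval, the expectation in (9) for $i=j$ is within $(d+2)\eta_j$ of $\Phi_{\sigma(j)}(X[j])$. Since $p_j(s_j)\ge1-2\eta_j$, inequality (12) holds at $t=s_j+1$. Each later update in the epoch is a convex combination of two vectors that satisfy the same bound. This completes the induction.

**Readout.** Let $Y[j]$ be the $Y$-coordinate of $X[j]$, and consider (10) at a time $t_j\le t<t_{j+1}$. Its three terms behave as follows.

- The term with weight $p_j$ reads a value within $2\eta_j$ of $Y[j]$.
- The weight $p_{j-1}$ is at most $\eta_j$.
- The weight $p_{j+1}$ is at most $\eta_j$ if $t\le s_j$. Otherwise, by (12), its term reads a value within $2\xi_j$ of $Y[j+1]$.

Consequently,

$$H(t+1)\text{ is within }3\xi_j\text{ of the interval with endpoints }Y[j]\text{ and }Y[j+1].\tag{13}$$

No publish command occurs in the first $\tau$ steps. By (12), $Y[j]\le\sum_k\xi_k$ for $j\le\tau$. Since $t_j\ge j$, equations (11) and (13) give $H(t)\le4\sum_k\xi_k\le\gamma$ for $t\le\tau$.

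Now suppose $\tau<\infty$, and let the commands for $\alpha_k$ begin at step $j_k$. The maps on $(W,Y)$ are 1-Lipschitz. After the $k$th publication and until the next, (12) therefore gives

$$|Y[j]-\alpha_k|\le(1-\theta)^k+\sum_{l\ge j_k}\xi_l.$$

The right side tends to zero with $k$. Thus $Y[j]\to\alpha$, and (13) gives $H(t)\to\alpha$. □

### B.4 HALTING AND ACCURACY (THEOREM 2, COROLLARY 1)

Let $\Pi$ run the given machine and, if it halts, print $1,1,1,\ldots$. To the rules of Lemma 4, add a bit $A$ that takes the majority of two samples of $A$ and one sample of $H$. Then

$$A'=A+A(1-A)(2H-1),$$

$$A'\le A(A+2H),\qquad1-A'\le(1-A)\big((1-A)+2(1-H)\big).\tag{14}$$

Choose $D\ge1$ so that every rule uses at most $2^D$ samples. Put $\rho=4^{-D}$ and $\gamma=\rho/3$, and take the initial laws from Lemma 4. Initialize $A$ as the indicator that $2^{D_0}$ inputs all equal $1_M$, so $A(0)=\theta^{2^{D_0}}$. Choose $D_0$ large enough to accommodate the other initial laws and to ensure

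$$A(0)\le\gamma,\qquad2^{D_0+D+1}A(0)\le\varepsilon.$$

Apply Lemma 2.

**Before halting.** By (14), $A(t)\le\rho^tA(0)$ for $t\le\tau$. In (2), round $t$ governs the outputs at fewer than $2^{D_0+(t+1)D}$ positions. Positions $i\le2^\tau$ involve only rounds $t\le\tau$. The probability of any output error among them is at most

$$\sum_{t\ge0}2^{D_0+(t+1)D}\rho^tA(0)\le2^{D_0+D+1}A(0)\le\varepsilon.$$

Every intermediate state at these positions is either an input embedding or was created by a merge covered by (2). Its label is wrong with probability at most $A(0)\le\varepsilon$. This proves part 1, including the case $\tau=\infty$.

**After halting.** If $\tau<\infty$, then $H(t)\to1$. Also $A(t)>0$ for all $t$, because $A'\ge A^2$. Once $H$ stays above $3/4$, we have $A'\ge A+A(1-A)/2$, so $A(t)\to1$. By (14), eventually $1-A'\le\rho(1-A)$. The same count of positions gives $\sum_i\Pr[\hat y_i=y_i]<\infty$. The Borel–Cantelli lemma proves part 2. □

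**No computable test length.** Let $\mathrm{BB}(m)$ be the longest finite running time of an $m$-state binary Turing machine on blank input. It eventually exceeds every computable function (Radó, 1962). Let $q(m)$ be a computable, strictly increasing bound on the size of the scans that Theorem 2 produces from these machines. For large $m$,

$$\mathrm{BB}(m)\ge\max_{q\le q(m+1)}F(q).$$

For $q(m)\le q<q(m+1)$, the scan of a machine attaining $\mathrm{BB}(m)$ proves Corollary 1. □

### B.5 LIMITING ACCURACIES (THEOREM 3)

The token accuracy of a finite scan at length $n$ is a rational number computable by enumerating inputs. Any limit of these numbers is limit-computable.

Conversely, let a computable sequence of rationals $\alpha_k$ converge to $\alpha\in[0,1]$. After clipping, we may assume $\alpha_k\in[0,1]$. Apply Lemma 4 with $\gamma=1$ to a machine that prints $1-\alpha_k$ for $k=1,2,\ldots$. Then apply Lemma 2 with $H$ as the flag variable. By (2), $\Pr[\hat y_i=y_i]\to\alpha$. Token accuracy is the average of the first $n$ of these probabilities, so it also tends to $\alpha$. □
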